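\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\hm}{h_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Breeden--Litzenberger theorems for finitely many basket options]{Breeden--Litzenberger theorems of sharp order\\ for finitely many basket options}
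\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well the exact prices of $m$ optimally chosen basket call options identify the joint law of $d\ge2$ assets.
For long-only baskets and a law on $[0,1]^d$ that dominates a positive multiple of Lebesgue measure on some ball, the set of laws consistent with the prices has Wasserstein radius of exact order $1/\log m$.
For the 1-Wasserstein metric, the same holds on the positive orthant under a moment condition.
In contrast, best-of calls are known to achieve the order $m^{-1/d}$ on the cube.
When short positions within baskets are allowed and $d\to\infty$, we show that replicating the best-of payoff $\max_ix_i$ on $[0,1]^d$ with any fixed uniform error in $(0,1/2)$ takes $\exp(\Theta(\sqrt d))$ options, although cash alone achieves the error $1/2$.
None of the lower bounds restricts the strikes or the sizes of the positions.
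They follow from two inverse inequalities for portfolios of basket options, that is, for ReLU networks with one hidden layer.
One of these also shows that, for uniform approximation of Lipschitz functions on a cube, the width of such a network and the total size of its weights are polynomially equivalent resources.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper studies how much finitely many basket options reveal about a probability measure.
Let $\CY\subseteq\R^d_+$ be the set of possible prices of $d$ assets at a fixed maturity, and let $\mu$ be a law on $\CY$ with a finite first moment.
A \emph{basket call} has the payoff $x\mapsto(\ip wx-\kappa)^+$, with weights $w\in\R^d$ and strike $\kappa\in\R$.
It is \emph{long-only} if all weights are non-negative, as they are for index options.
We consider the quantity
\begin{equation}\label{eq:problem}
\inf\Big\{\overline W_p(\mu,[\mu]_\CG):\ \CG\text{ consists of at most $m$ admissible basket calls}\Big\},
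\end{equation}
which uses the following notions from Neufeld and Xiang \cite{NX}.

\begin{definition}[Moment set and its radius]\label{def:moment}
For a finite set $\CG$ of continuous functions of at most linear growth, $[\mu]_\CG$ is the set of laws $\nu$ on $\CY$ with a finite first moment such that $\int g\dd\nu=\int g\dd\mu$ for all $g\in\CG$.
Its radius in the Wasserstein metric $W_p$ is $\overline W_p(\mu,[\mu]_\CG):=\sup_{\nu\in[\mu]_\CG}W_p(\mu,\nu)$.
\end{definition}

In \cite{NX}, this radius controls the error of a relaxation of multi-marginal optimal transport (MMOT), and it is interpreted as the model risk left open by the quotes of the options in $\CG$.
By \cite[Section~6]{NX}, suitably chosen $m$ best-of calls achieve a radius $O(m^{-1/d})$ on $[0,1]^d$.
This is a finite version of the theorems of Breeden and Litzenberger \cite{BL} and of Talponen and Viitasaari \cite{TV}, which recover a law from a continuum of quotes.
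Best-of calls are exotic contracts, however, and it is natural to ask for the corresponding statement about baskets.

With a continuum of quotes, baskets lose nothing.
Options on portfolios have been used to complete markets since Ross \cite{Ross}, and the prices of all long-only basket calls determine $\mu$; see Henkin and Shananin \cite{HS}, and \cite{dAEG,DV} for later developments.
Bossu, Cr\'epey and Nguyen \cite{BCN} studied replication by a continuum of baskets, identified finite portfolios with ReLU networks having one hidden layer, and fitted such portfolios numerically to best-of calls on a few assets.
A statistical version of the recovery problem, with random quotes, is the subject of Lim and Zhang \cite{LZ}.

Long-only prices amount to a Radon transform with a limited range of angles, and inverting such a transform from \emph{noisy} data is severely ill-posed \cite{Davison,Natterer}.
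This does not by itself give a lower bound for \eqref{eq:problem}.
The prices in \eqref{eq:problem} are exact, so a hedger may take enormous opposite positions in almost identical options, and the number of options puts no bound on those positions.

The same obstacle is known in the theory of neural networks.
The lower bound of Daniely \cite{Daniely} assumes exponentially bounded weights.
So does that of Safran, Reichman and Valiant \cite{SRV} for the maximum function, which concerns the mean square error at an accuracy that shrinks with $d$.
Eldan and Shamir \cite{ES} need no such assumption, but their argument uses Fourier supports on the whole of $\R^d$ and a specially designed radial target.
Vardi and Shamir \cite{VS} remove large weights at the price of additional layers, which have no counterpart in a static portfolio.
We remove the obstacle within the class of portfolios itself. Our results are the following.
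\begin{enumerate}[label=(\arabic*)]
\item We prove two inverse inequalities (Propositions~\ref{prop:sup} and~\ref{prop:L1}). They bound the positions of a portfolio, in a weak norm, by the size of its payoff times a power of $m$.
\item If a bounded $L$-Lipschitz payoff on $[0,1]^d$ has a uniform approximation by $m$ basket calls, then it has one, worse by at most $\eta$, whose size and gross position are polynomial in $m,d,L,1/\eta$ (Theorem~\ref{thm:leverage}).
\item For long-only baskets and $d\ge2$, the quantity \eqref{eq:problem} has order $1/\log m$ if $\mu$ dominates a multiple of Lebesgue measure on a ball (Theorem~\ref{thm:radius}). This holds on the cube for every finite $p$, and on the orthant for $p=1$ if $\mu$ has a moment of order larger than one.
\item With $m$ long-only baskets, the best uniform error for $\max_ix_i$ on the cube has order $1/\log m$. Its price is determined to order exactly $1/\log^2m$ if $\mu$ has a density bounded away from $0$ and $\infty$ (Theorem~\ref{thm:bestof}).
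\item With arbitrary baskets and any fixed uniform error in $(0,1/2)$, this payoff requires $\exp(\Theta(\sqrt d))$ options as $d\to\infty$ (Theorem~\ref{thm:dim}).
\end{enumerate}

The idea behind (1) is to follow the payoff along a random line.
Two exercise boundaries then cross the line at nearby points only if they are close as hyperplanes.
The cancellations among the options can therefore be organized by a single integration by parts in one variable.
The other tools are classical and are credited where they appear.

Section~\ref{sec:size} states the inverse inequalities and result (2), and Section~\ref{sec:risk} states results (3)--(5) and a consequence for MMOT.
All proofs are collected in Section~\ref{sec:proofs}.

\section{Size and leverage of portfolios of basket options}\label{sec:size}

\subsection{Settings and notations}
We write $|\cdot|$ for the Euclidean norm, to which Lipschitz constants and $W_p$ refer, and $|\cdot|_1$, $|\cdot|_\infty$ for the other usual vector norms.
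Moreover, $\|f\|_\infty$ is the supremum of $|f|$ over $[0,1]^d$, and $\|\sigma\|$ is the total variation norm of a measure.
We put $R:=\sqrt{d+1}$ and $\hm(x):=\max_ix_i$.
For $\theta=(w,\kappa)\in\R^{d+1}$, let
\[
\ell_\theta(x):=\ip wx-\kappa,\qquad g_\theta(x):=\ell_\theta(x)^+ .
\]
Thus $|\ell_\theta|\le R|\theta|$ on $[0,1]^d$.
The letters $c,C$ denote positive constants that may change between occurrences.

\begin{definition}[Portfolio]
A portfolio of size $m\ge1$ is a function
\begin{equation}\label{eq:portfolio}
f=\ell+\sum_{j=1}^mc_jg_{\theta_j},
\end{equation}
where $\ell$ is affine (cash and forwards), $c_j\in\R$ and $\theta_j\in\R^{d+1}$.
The leverage of this representation is $\sum_j|c_j||\theta_j|$.
For $\gamma\in(0,1]$, a basket call is $\gamma$-long if $\sum_iw_i\ge\gamma|w|_1$, and a portfolio is $\gamma$-long if all its calls are.
\end{definition}

The case $\gamma=1$ is that of long-only baskets. The positions $c_j$ may always have either sign.

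\subsection{Inverse inequalities}
A tight call spread has a bounded payoff and arbitrarily large leverage.
The payoff therefore cannot control the measure $\sum_jc_j\delta_{\theta_j}$ in total variation.
It does control it in a norm of Kantorovich--Rubinstein type.

\begin{proposition}[Inverse inequality for the uniform norm]\label{prop:sup}
Let $r\in(0,1/2)$, and let $\Phi:\R^{d+1}\to\R$ be $L$-Lipschitz with $\Phi(\lambda\theta)=|\lambda|\Phi(\theta)$ for all $\lambda\in\R$.
Suppose that $\Phi(\theta)=0$ whenever $\ell_\theta$ has no zero in $[r,1-r]^d$.
Then every portfolio \eqref{eq:portfolio} satisfies, with a universal constant $C$,
\[
\Big|\sum_{j=1}^mc_j\Phi(\theta_j)\Big|\le Cd^3m^5r^{-2}L\,\|f\|_\infty .
\]
\end{proposition}
\begin{proof}See Section~\ref{ssec:proof-size}.\end{proof}

To construct laws in the moment set of a \emph{prescribed} $\mu$, we need the $L^1$-norm on the right-hand side.
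In the next statement, points of $\R^d$ are written as $(y,t)\in\R^{d-1}\times\R$.

\begin{proposition}[Inverse inequality for the $L^1$-norm]\label{prop:L1}
Let $d\ge2$, $A\ge1$ and $T:=1+3A\sqrt d$.
Let $\psi:\R^d\to\R$ be continuous, supported in $[-1,1]^d$, and orthogonal to all affine functions. Put
\[
\Delta(\psi):=\sup\Big|\int_{\R^{d-1}}P(y)\,\psi(y,b+\ip ay)\dd y\Big|,
\]
the supremum being over $|a|\le A$, $b\in\R$ and monomials $P$ of degree at most two.
If $f(y,t)=\ell(y,t)+\sum_{j=1}^mc_j(t-b_j-\ip{a_j}y)^+$ with $\ell$ affine and $|a_j|\le A$, then
\[
\Big|\int f\psi\Big|\le Cm^4\Delta(\psi)\int_{[-T,T]^d}|f|,
\]
where $C$ depends only on $d$ and $A$.
\end{proposition}
\begin{proof}See Section~\ref{ssec:proof-size}.\end{proof}

\subsection{Removing large positions}
Small leverage implies small size, by the sampling argument of Maurey and Barron \cite{Barron}; see \cite{KB} for ReLU networks. We use it in the following form.

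\begin{lemma}[Sampling]\label{lem:sampling}
Let $F=\ell+\int g_\theta\,\tau(\mathrm d\theta)$ on $[0,1]^d$, where $\ell$ is affine and $\tau$ is a signed measure on the unit sphere of $\R^{d+1}$ with $\|\tau\|\le B$.
For every $m$, some portfolio $f$ of size $m$ and leverage at most $B$ satisfies $\|f-F\|_\infty\le4RB/\sqrt m$.
\end{lemma}
\begin{proof}See Section~\ref{ssec:proof-size}.\end{proof}

Our first main theorem is the converse implication.

\begin{theorem}[Size controls leverage]\label{thm:leverage}
There is a universal constant $C$ with the following property.
Let $h:[0,1]^d\to[-1,1]$ be $L$-Lipschitz with $L\ge1$, and let $\epsilon,\eta\in(0,1)$.
If $\|f-h\|_\infty\le\epsilon$ for some portfolio $f$ of size $m$, then $\|\tilde f-h\|_\infty\le\epsilon+\eta$ for some portfolio $\tilde f$ whose size and leverage are both at most $(2mdL/\eta)^C$.
\end{theorem}
\begin{proof}See Section~\ref{ssec:proof-size}.\end{proof}

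Hence, in this setting, every super-polynomial lower bound for networks with bounded weights is a super-polynomial lower bound for the width of all ReLU networks with one hidden layer.

\section{Model risk under finitely many basket quotes}\label{sec:risk}

\subsection{Long baskets in fixed dimension}\label{ssec:long}
Fix $d\ge2$ and $\gamma\in(0,1]$, and let $\mathfrak G_m$ be the family of all sets of at most $m$ basket calls that are $\gamma$-long.
We write $a_m\asymp b_m$ if $cb_m\le a_m\le Cb_m$ for all large $m$, with constants that may depend on everything except $m$.

\begin{assumption}\label{asp}
The law $\mu$ dominates a positive multiple of Lebesgue measure on some open ball in $\CY$, and one of the following conditions holds:
\begin{enumerate}[label=(\alph*)]
\item $\CY=[0,1]^d$ and $p\in[1,\infty)$;
\item $\CY=\R^d_+$, $p=1$, and $\mu$ has a finite moment of some order larger than one.
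\end{enumerate}
\end{assumption}

Case (b) includes every non-degenerate multivariate Black--Scholes law.

\begin{theorem}[Optimal radius of the moment set]\label{thm:radius}
Under Assumption~\ref{asp},
\[
\inf_{\CG\in\mathfrak G_m}\overline W_p(\mu,[\mu]_\CG)\asymp\frac1{\log m}.
\]
The upper bound is achieved by explicit long-only calls and does not use the domination condition.
In case (a), these calls and the constant in the upper bound do not depend on $\mu$.
\end{theorem}
\begin{proof}See Section~\ref{ssec:proof-long}.\end{proof}

The lower bound allows the options to be chosen with full knowledge of $\mu$.
On the cube, reducing the model risk to $\epsilon$ thus takes $\exp(\Theta(1/\epsilon))$ long-only basket calls, compared with the $O(\epsilon^{-d})$ best-of calls of \cite{NX}.
The simplest best-of call already exhibits a logarithmic rate.

\begin{theorem}[Hedging and pricing the best-of call]\label{thm:bestof}
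Let $\CY=[0,1]^d$.
\begin{enumerate}[label=(\roman*)]
\item We have $\inf_f\|f-\hm\|_\infty\asymp1/\log m$, where $f$ ranges over the $\gamma$-long portfolios of size $m$.
\item If $\mu$ has a density on $\CY$ that is bounded away from $0$ and $\infty$, then
\[
\inf_{\CG\in\mathfrak G_m}\ \sup_{\nu\in[\mu]_\CG}\Big|\int\hm\dd\nu-\int\hm\dd\mu\Big|\asymp\frac1{\log^2m}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{ssec:proof-long}.\end{proof}

For a cost $F:\CY^N\to\R$, let $\mathsf{OT}(F)$ be the infimum of $\int F$ over laws on $\CY^N$ with all marginals equal to $\mu$.
Let $\mathsf{OT}_{\mathsf{relax}}(F)$ be the relaxation of \cite{NX}, in which the $i$-th marginal need only lie in $[\mu]_{\CG_i}$.

\begin{corollary}[Relaxation of MMOT]\label{cor:mmot}
Let Assumption~\ref{asp} hold with $p=1$. Then, uniformly in $N$,
\[
\inf_{\CG_1,\ldots,\CG_N\in\mathfrak G_m}\ \sup_F\big\{\mathsf{OT}(F)-\mathsf{OT}_{\mathsf{relax}}(F)\big\}\asymp\frac N{\log m},
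\]
where $F$ ranges over the costs that are 1-Lipschitz for the sum of the $N$ Euclidean metrics.
\end{corollary}
\begin{proof}See Section~\ref{ssec:proof-long}.\end{proof}

\subsection{Arbitrary baskets in high dimension}\label{ssec:dim}
We now drop all conditions on the weights.
Let $M_d(\epsilon)$ be the least size of a portfolio $f$ with $\|f-\hm\|_\infty\le\epsilon$.

\begin{theorem}[The best-of call on many assets]\label{thm:dim}
For every $\epsilon\in(0,1/2)$, there are $c,C>0$ such that, for all large $d$,
\[
\ee^{c\sqrt d}\le M_d(\epsilon)\le\ee^{C\sqrt d}.
\]
Moreover, for such $d$ and every set $\CG$ of fewer than $\ee^{c\sqrt d}$ basket calls, there are laws $\mu,\nu$ on $[0,1]^d$ with equal means such that $\nu\in[\mu]_\CG$ and $\int\hm\dd\mu-\int\hm\dd\nu\ge2\epsilon$.
\end{theorem}
\begin{proof}See Section~\ref{ssec:proof-dim}.\end{proof}

\begin{remark}
Since $0\le\hm\le1$ and $2\epsilon$ may be close to $1$, the quotes can leave almost the entire range of prices open.
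Here both laws may depend on $\CG$, whereas $\mu$ is prescribed in Section~\ref{ssec:long}.
We do not identify the leading constants, nor the joint dependence on $d$ and $\epsilon$.
Theorems~\ref{thm:leverage} and~\ref{thm:dim} concern the uniform error and make no claim about the mean square error.
\end{remark}

\section{Proofs of theoretical results}\label{sec:proofs}

We shall use a standard consequence of the Hahn--Banach and Riesz theorems.
If $V\subset C([0,1]^d)$ is a subspace containing the constants and $h\in C([0,1]^d)$, then
\begin{equation}\label{eq:dual}
\inf_{f\in V}\|f-h\|_\infty=\frac12\max\Big\{\int h\dd(\mu-\nu):\ \mu,\nu\text{ are laws on }[0,1]^d\text{ that agree on }V\Big\}.
\end{equation}

\subsection{Proofs of results in Section~\ref{sec:size}}\label{ssec:proof-size}

\begin{lemma}\label{lem:anti}
Let $Z$ be uniform on an axis-parallel cube of side $a$ contained in $[0,1]^d$.
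Then $\PP[|\ell_\theta(Z)|\le s|\theta|]\le8ds/a$ for all $\theta\ne0$ and $s>0$.
\end{lemma}
\begin{proof}
Assume $|\theta|=1$.
If $|w_i|\ge1/(4d)$ for some $i$, condition on the other coordinates of $Z$.
Otherwise $|w|_1<1/4$ and $|\kappa|>3/4$, so $|\ell_\theta|>1/2$ on $[0,1]^d$.
The probability is then zero for $s\le1/2$, and the bound is trivial for $s>1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sup}]
Terms with $w_j=0$ are constant and have $\Phi(\theta_j)=0$, so we discard them.
Since $g_\theta-g_{-\theta}$ is affine and $\Phi$ is even, rescaling and merging terms lets us assume that $|\theta_j|=1$ and $\theta_i\ne\pm\theta_j$ for $i\ne j$.

\emph{Step 1: localization.}
Let $I$ be the set of $j$ for which $\ell_{\theta_j}$ has a zero $z_j\in[r,1-r]^d$.
For $j\in I$ we have $|\kappa_j|\le\sqrt d|w_j|$, and hence $|w_j|\ge1/R$.
Put $\varrho:=r/(8R^2)$ and define, on the unit sphere,
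\[
\chi_j(\theta):=\Big(1-\frac{\operatorname{dist}(\theta,\{\pm\theta_j\})}\varrho\Big)^+,\qquad
\tilde\chi_j:=\frac{\chi_j}{\max\{1,\sum_{i\in I}\chi_i\}}\qquad(j\in I).
\]
Each $\tilde\chi_j$ is even, takes values in $[0,1]$, and is $(2m/\varrho)$-Lipschitz.
Because $|\Phi(\theta)|\le L|\theta|$, the function $\Phi_j(\theta):=\tilde\chi_j(\theta/|\theta|)\Phi(\theta)$ is $(5mL/\varrho)$-Lipschitz, and it has the same homogeneity as $\Phi$.
Also $\sum_{j\in I}\Phi_j(\theta_i)=\Phi(\theta_i)$ for every $i$, both sides being zero if $i\notin I$.

\emph{Step 2: choice of a line.}
Fix $j\in I$.
Choose a unit vector $u$ with $\ip{w_j}u\ge\frac34|w_j|$ and $\ip{w_i}u\ne0$ for all $i$.
The vectors $\hat\theta_i:=\theta_i/\ip{w_i}u$ are distinct, and $\ell_{\theta_i}(z+tu)$ vanishes at $t_i:=-\ell_{\hat\theta_i}(z)$.
Let $z$ be uniform on the cube of side $r/(4\sqrt d)$ centered at $z_j$, so that $|z-z_j|\le r/8$.
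Apply Lemma~\ref{lem:anti} to each difference $\hat\theta_i-\hat\theta_l$ and take a union bound.
This gives a point $z$ for which
\begin{equation}\label{eq:bilip}
|\hat\theta_i-\hat\theta_l|\le32d^{3/2}m^2r^{-1}|t_i-t_l|\qquad\text{for all }i,l.
\end{equation}

\emph{Step 3: integration by parts.}
Set $\Psi(t_i):=\Phi_j(\hat\theta_i)$.
If this value is non-zero, then $\theta_i$ lies within $\varrho$ of $\pm\theta_j$, and so
\[
|\ip{w_i}u|\ge\tfrac34|w_j|-\varrho\ge\tfrac12|w_j|,\qquad
|\ell_{\theta_i}(z)|\le\tfrac r8|w_j|+\varrho R\le\tfrac r4|w_j|.
\]
In that case $|t_i|\le r/2$ and $|\Psi(t_i)|\le L|\hat\theta_i|\le2RL$.
We may therefore set $\Psi(t):=0$ for $|t|\ge3r/4$ and interpolate linearly.
By \eqref{eq:bilip} and Step~1, $|\Psi'|\le Cd^3m^3r^{-2}L$.

For $|t|\le3r/4$, the point $z+tu$ lies in $[0,1]^d$.
The function $F(t):=f(z+tu)$ has at most $m+1$ affine pieces, so its variation on this interval is at most $2(m+1)\|f\|_\infty$.
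Since $F''=\sum_ic_i|\ip{w_i}u|\delta_{t_i}$,
\[
\Big|\sum_ic_i\Phi_j(\theta_i)\Big|=\Big|\sum_ic_i|\ip{w_i}u|\Psi(t_i)\Big|=\Big|\int F'\Psi'\dd t\Big|\le Cd^3m^4r^{-2}L\|f\|_\infty .
\]
Summing over $j\in I$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:L1}]
We may assume that the vectors $\zeta_j:=(a_j,b_j)\in\R^d$ are distinct. Put
\[
\Phi(a,b):=\int(t-b-\ip ay)^+\psi(y,t)\dd y\dd t,
\]
so that $\int f\psi=\sum_jc_j\Phi(\zeta_j)$.
The function $\Phi$ is of class $C^2$, and its second derivatives are the integrals in the definition of $\Delta(\psi)$.
Because $\psi$ is orthogonal to affine functions, $\Phi$ vanishes near every $(a,b)$ whose hyperplane misses $[-1,1]^d$.

\emph{Step 1: choice of a line.}
Let $\tau_j(y):=b_j+\ip{a_j}y$ and $\Lambda:=m^2\sqrt d$.
Call $z\in[-1,1]^{d-1}$ \emph{good} if the numbers $\tau_j(z)$ are distinct and $|a_i-a_j|\le\Lambda|\tau_i(z)-\tau_j(z)|$ for all $i,j$.
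If $a_i\ne a_j$, some coordinate of $a_i-a_j$ has modulus at least $|a_i-a_j|/\sqrt d$, so a uniform $z$ violates the condition for this pair with probability at most $\sqrt d/\Lambda=m^{-2}$.
Pairs with $a_i=a_j$ never violate it.
Hence $z$ is good with probability at least $1/2$.

Fix a good $z$.
Let $a(t)$ be the piecewise linear function with $a(\tau_j(z))=a_j$ that is constant beyond the extreme knots.
It is $\Lambda$-Lipschitz and $|a(t)|\le A$.
The path $\zeta(t):=(a(t),\,t-\ip{a(t)}z)$ satisfies $\zeta(\tau_j(z))=\zeta_j$ and $|\zeta'|\le C\Lambda$, and its hyperplane at time $t$ passes through $(z,t)$.

\emph{Step 2: an identity.}
If $t$ is not a knot, then near $(z,t)$ we have $f(y,s)=\lambda(t)s-\ip{v(t)}{(y,1)}$.
Here $\lambda$ and $v$ are step functions, with jumps $c_j$ and $c_j\zeta_j$ at $\tau_j(z)$.
Thus $q:=\lambda\zeta-v$ extends continuously across the knots, and $q'=\lambda\zeta'$ between them. Consider
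\[
H(t):=\lambda(t)\Phi(\zeta(t))-\ip{\nabla\Phi(\zeta(t))}{q(t)}.
\]
It jumps by $c_j\Phi(\zeta_j)$ at $\tau_j(z)$, and between the knots $H'=-\ip{\nabla^2\Phi(\zeta)\zeta'}q$.
It vanishes for $|t|>T_0:=1+2A\sqrt d$, where the hyperplane misses $[-1,1]^d$. Therefore
\begin{equation}\label{eq:identity}
\Big|\sum_jc_j\Phi(\zeta_j)\Big|=\Big|\int_{-T_0}^{T_0}\ip{\nabla^2\Phi(\zeta)\zeta'}q\dd t\Big|\le C\Lambda\Delta(\psi)\int_{-T_0}^{T_0}|q|\dd t .
\end{equation}

\emph{Step 3: reading $q$ from the payoff.}
For $|y-z|\le1/(2\Lambda)$, the map $S_y(t):=t+\ip{a(t)}{y-z}=\ip{\zeta(t)}{(y,1)}$ has slope in $[\frac12,\frac32]$ and sends $\tau_j(z)$ to $\tau_j(y)$.
So $(y,S_y(t))$ and $(z,t)$ lie on the same side of each of the $m$ hyperplanes, which gives
\[
f(y,S_y(t))=\ip{q(t)}{(y,1)} .
\]
Use this at $z_0:=z$ and at $z_i:=z+e_i/(2\Lambda)$, where $e_1,\ldots,e_{d-1}$ are the coordinate vectors.
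We obtain $|q(t)|\le C\Lambda\sum_{i=0}^{d-1}|f(z_i,S_{z_i}(t))|$.
After the substitution $s=S_{z_i}(t)$, \eqref{eq:identity} becomes
\[
\Big|\int f\psi\Big|\le C\Lambda^2\Delta(\psi)\sum_{i=0}^{d-1}\int_{-T}^T|f(z_i,s)|\dd s .
\]
Averaging over the good points $z$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Assume $\tau\ne0$. Draw $\theta_1,\ldots,\theta_m$ independently from $|\tau|/\|\tau\|$, and let $c_j=\pm\|\tau\|/m$ carry the sign of $\tau$ at $\theta_j$.
Let $\varepsilon_j$ be independent random signs.
Symmetrization and the contraction principle \cite[Theorem~4.12]{LT}, applied to the 1-Lipschitz map $s\mapsto s^+$, each cost a factor of two. Hence
\[
\E\|f-F\|_\infty\le\frac{4B}m\E\Big\|\sum_j\varepsilon_j\ell_{\theta_j}\Big\|_\infty\le\frac{4RB}m\E\Big|\sum_j\varepsilon_j\theta_j\Big|\le\frac{4RB}{\sqrt m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leverage}]
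Let $B\ge1$, and suppose that $h$ has distance at least $\epsilon+\eta/2$ from the convex set of portfolios with leverage at most $B$.
We show that $B$ is polynomially bounded.
By separation, there is a signed measure $\sigma$ on $[0,1]^d$ with $\|\sigma\|=1$ and $\int(h-F)\dd\sigma\ge\epsilon+\eta/2$ for all $F$ in this set.
It follows that $\sigma$ annihilates affine functions, that $\int h\dd\sigma\ge\epsilon+\eta/2$, and that $|\int g_\theta\dd\sigma|\le|\theta|/B$ for all $\theta$.

Let $r:=\eta/(12L\sqrt d)$, let $U$ be uniform on $[r,3r]^d$, and define $\sigma'$ by
\[
\int F\dd\sigma':=\int\E\,F\big((1-4r)x+U\big)\,\sigma(\mathrm dx).
\]
Then $\|\sigma'\|\le1$, and $\sigma'$ is supported in $[r,1-r]^d$ and annihilates affine functions.
Points are moved by at most $3r\sqrt d=\eta/(4L)$.
Hence $\int h\dd\sigma'\ge\epsilon+\eta/4$, and so $\int f\dd\sigma'\ge\eta/4$.

The function $\Phi(\theta):=\int g_\theta\dd\sigma'$ has the homogeneity and the vanishing property required in Proposition~\ref{prop:sup}.
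For fixed $U$, we have $g_\theta((1-4r)x+U)=g_{\theta'}(x)$ with $|\theta'|\le2|\theta|$.
Thus $|\Phi(\theta)|\le2|\theta|/B$.
For unit vectors $\theta,v$, $s\in(0,1]$ and $x\in[0,1]^d$,
\[
\big|g_{\theta+sv}(x)-g_\theta(x)-s\ell_v(x)\mathbf 1_{\{\ell_\theta(x)>0\}}\big|\le sR\,\mathbf 1_{\{|\ell_\theta(x)|\le sR\}} .
\]
By Lemma~\ref{lem:anti}, the $|\sigma'|$-integral of the right-hand side is at most $4dR^2s^2/r$.
So $\Phi$ is differentiable at $\theta$, and $|\nabla\Phi(\theta)|\le6/(Bs)+4dR^2s/r$.
Take $s=B^{-1/2}$.
By homogeneity, $\Phi$ is Lipschitz with constant $Cd^2r^{-1}B^{-1/2}$.
Since $\|f\|_\infty\le2$, Proposition~\ref{prop:sup} yields
\[
\frac\eta4\le\int f\dd\sigma'=\sum_jc_j\Phi(\theta_j)\le Cd^5m^5r^{-3}B^{-1/2}.
\]
This is false for $B=(2mdL/\eta)^{C_1}$ with a large universal $C_1$.
For that $B$, some portfolio of leverage at most $B$ is within $\epsilon+\eta/2$ of $h$.
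Lemma~\ref{lem:sampling} reduces its size to $\lceil64R^2B^2/\eta^2\rceil$ at the cost of a further error $\eta/2$.
\end{proof}

\subsection{Proofs of results in Section~\ref{ssec:long}}\label{ssec:proof-long}
In this subsection, constants do not depend on $m$, $n$, $\CG$ or $\nu$.
We prove the lower bounds first.

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:radius} and~\ref{thm:bestof}]
\emph{Step 1: coordinates.}
Put $A:=\sqrt d/\gamma$, let $T$ be as in Proposition~\ref{prop:L1}, and let $Q:=[-T,T]^d$.
Take an orthonormal basis $v_1,\ldots,v_{d-1},u$ of $\R^d$ with $u=(1,\ldots,1)/\sqrt d$ and $v_1=(1,-1,0,\ldots,0)/\sqrt2$.
We use the coordinates
\[
x=x^\circ+r\Big(\sum_{i<d}y_iv_i+tu\Big).
\]
A $\gamma$-long weight vector satisfies $\ip wu\ge|w|/A$.
Hence every $\gamma$-long portfolio has the form required in Proposition~\ref{prop:L1}.

For Theorem~\ref{thm:radius}, choose $x^\circ$ and $r$ so that $Q$ is mapped into the ball of Assumption~\ref{asp}.
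For Theorem~\ref{thm:bestof}, choose $x^\circ=(\frac12,\frac12,\frac14,\ldots,\frac14)$ and $r$ so small that $Q$ is mapped into $[0,1]^d$ and
\begin{equation}\label{eq:kink}
\hm=\max\{x_1,x_2\}=\tfrac12(x_1+x_2)+\tfrac r{\sqrt2}|y_1|\qquad\text{on }Q.
\end{equation}

\emph{Step 2: an almost invisible oscillation.}
Let $n:=\lceil5\log m\rceil$.
We use a cutoff of Ehrenpreis type; see \cite[Sections~1.3--1.4]{Hormander}.
Let $\chi$ be the convolution of $\mathbf 1_{[-1/2,1/2]}$ with $n+3$ copies of the uniform density on a centered interval of length $1/(2n+6)$.
Then $\chi\in C^{n+2}$ is supported in $[-\frac34,\frac34]$, equals $1$ on $[-\frac14,\frac14]$, and satisfies $0\le\chi\le1$, $\int\chi=1$ and $|\chi^{(j)}|\le(16n)^j$ for $j\le n+2$.
For $k\ge100An$, put
\[
\psi_k(y,t):=k^{-2}\big(\cos(ky_1)\chi(y_1)\big)''\,\chi(y_2)\cdots\chi(y_{d-1})\,\chi(t).
\]
Then $|\psi_k|\le4$, and $\psi_k$ is orthogonal to affine functions.
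Integrating by parts twice gives
\begin{equation}\label{eq:pairings}
\int|y_1|\,\psi_k=\frac2{k^2},\qquad
-\int\frac{\cos(ky_1)}k\,\psi_k=\frac1k\int\cos^2(ks)\chi(s)\dd s\ge\frac1{5k}.
\end{equation}
For $|a|\le A$ and a monomial $P$ of degree at most two, $P(y)\psi_k(y,b+\ip ay)$ is the real part of $\ee^{iky_1}$ times
\[
P(y)\big(-\chi+2ik^{-1}\chi'+k^{-2}\chi''\big)(y_1)\,\chi(y_2)\cdots\chi(y_{d-1})\,\chi(b+\ip ay).
\]
By the Leibniz rule, the $n$-th derivative of this amplitude in $y_1$ has modulus at most $4(2+16n+16An)^n\le4(34An)^n$.
Integrating by parts $n$ times, we find
\begin{equation}\label{eq:invisible}
\Delta(\psi_k)\le C(34An/k)^n\le C\ee^{-n}\le Cm^{-5}.
\end{equation}
From now on, $k:=100An\asymp\log m$.

\emph{Step 3: matching the prices exactly.}
In Theorems~\ref{thm:radius} and~\ref{thm:bestof}(ii), we have $\mu\ge c_0\dd y\dd t$ on $Q$ for some $c_0>0$.
Let $\CG\in\mathfrak G_m$, and let $V$ be the span of $\CG$ and the affine functions.
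By Proposition~\ref{prop:L1} and \eqref{eq:invisible},
\[
\Big|\int f\psi_k\Big|\le\frac Cm\int_Q|f|\qquad\text{for all }f\in V.
\]
The Hahn--Banach theorem in $L^1(Q)$ provides a function $\psi^\sharp$ supported in $Q$ with $|\psi^\sharp|\le C/m$ and $\int f(\psi_k-\psi^\sharp)=0$ for all $f\in V$.
For large $m$,
\[
\nu:=\mu+\frac{c_0}5(\psi_k-\psi^\sharp)\dd y\dd t
\]
is therefore a law in $[\mu]_\CG$.
The function $-r\cos(ky_1)/k$ is 1-Lipschitz in $x$.
By \eqref{eq:kink} and \eqref{eq:pairings}, we obtain, in the respective settings,
\[
W_p(\mu,\nu)\ge W_1(\mu,\nu)\ge\frac ck-\frac Cm,\qquad
\int\hm\dd(\nu-\mu)\ge\frac c{k^2}-\frac Cm .
\]
These are the lower bounds in Theorems~\ref{thm:radius} and~\ref{thm:bestof}(ii).

\emph{Step 4: the uniform error.}
Fix a smooth probability density $\omega$ with compact support in $(1,2)$, and let $\psi^*:=\int\lambda^2\psi_{\lambda k}\,\omega(\lambda)\dd\lambda$.
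This is $\psi_k$ with $\cos(ky_1)$ replaced by $q(ky_1)$, where $q(s):=\int\cos(\lambda s)\omega(\lambda)\dd\lambda$ is a Schwartz function with $q(0)=1$.
Since $|\chi^{(j)}|\le k^j$ for $j\le2$, we have $\int|\psi^*|\le C/k$.
Moreover, $\int|y_1|\psi^*=2/k^2$ and $\Delta(\psi^*)\le Cm^{-5}$.
Let $f$ be a $\gamma$-long portfolio of size $m$ with $\epsilon:=\|f-\hm\|_\infty\le1$.
Proposition~\ref{prop:L1} gives
\[
\frac{\sqrt2\,r}{k^2}=\int\hm\psi^*\le\epsilon\int|\psi^*|+\Big|\int f\psi^*\Big|\le\frac{C\epsilon}k+\frac Cm .
\]
Thus $\epsilon\ge c/\log m$ for large $m$.
\end{proof}

For the upper bounds, we approximate the exponentials $\ee^{-\ip\alpha x}$ by long-only calls and smooth with a Jackson kernel.
Passing from approximate moments to Wasserstein bounds through polynomial approximation is standard; see, e.g., \cite{KV}.

Fix an integer $s\ge2$, and fix $\varphi\in C^2([-1,1])$ with $\varphi=-\log$ on $[1/\ee,1]$ and $\varphi\ge1$ on $[-1,1/\ee]$.
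For $n\in\N$, let $\xi_1,\ldots,\xi_d$ be independent, with density $K$ on $[-\pi,\pi]$ proportional to $(\sin(nt/2)/\sin(t/2))^{2s}$.
Since $K(t)\le Cn(1+n|t|)^{-2s}$, we have $\E|\xi|^s\le Cn^{-s}$.
For a scale $S>0$ and $x\in\R^d_+$, put
\[
\vartheta_i:=\arccos\ee^{-x_i/S},\qquad \bar x_i:=S\varphi(\cos\vartheta_i),\qquad\tilde x_i:=S\varphi(\cos(\vartheta_i+\xi_i)).
\]
Write $x\wedge S$ for the coordinatewise minimum.
Then $\bar x,\tilde x\in[0,CS]^d$ and $\bar x\wedge S=x\wedge S$, and $\bar x=x$ on $[0,S]^d$.
By Taylor's formula and the symmetry of $\xi$,
\begin{equation}\label{eq:noise}
|\tilde x-\bar x|\le CS|\xi|,\qquad|\E\tilde x-\bar x|\le CSn^{-2}.
\end{equation}

\begin{lemma}\label{lem:smooth}
For all $n\in\N$ and $S>0$, there is a set $\CG(n,S)$ of at most $C^n$ long-only calls, with $C=C(d,s)$, that has the following property.
If $X\sim\mu$ and $Y\sim\nu\in[\mu]_{\CG(n,S)}$ are independent of $\xi$, then the laws of $\tilde X$ and $\tilde Y$ differ by at most $2^{-n}$ in total variation norm.
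\end{lemma}
\begin{proof}
Write $2\pi K(t)=\sum_{j=0}^{sn}a_j\cos(jt)$, where $|a_j|\le2$, and let $T_j$ be the Chebyshev polynomials.
Given $x$, the vector $(\cos(\vartheta_i+\xi_i))_{i\le d}$ has the density
\[
v\mapsto\prod_{i=1}^d\sum_{j=0}^{sn}a_jT_j(\ee^{-x_i/S})T_j(v_i)
\]
with respect to the product of arcsine laws on $[-1,1]^d$.
The moduli of the coefficients of $T_j$ sum to at most $3^j$.
For each $v$, the density is thus a linear combination of the functions $\ee^{-\ip\alpha x/S}$, $\alpha\in\{0,\ldots,sn\}^d$, whose coefficients have moduli summing to at most $C_0^n$.

Let $M:=\lceil2(2C_0)^n\rceil$.
Interpolate $t\mapsto\ee^{-t}$ linearly at the points $\log(M/j)$, $1\le j\le M$, and continue by a constant after the largest one.
The error on $\R_+$ is at most $1/M$.
Let $\CG(n,S)$ consist of the calls $(\ip\alpha x/S-\log(M/j))^+$ for all these $\alpha$ and $j$.
The integrals of each exponential under $\mu$ and $\nu$ then differ by at most $2/M$.
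So the two averaged densities differ by at most $2^{-n}$ everywhere.
Applying $S\varphi$ to each coordinate does not increase the total variation norm.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:radius} and~\ref{thm:bestof}]
It suffices to obtain the error $C/n$, or $C/n^2$ for Theorem~\ref{thm:bestof}(ii), from $C^n$ long-only calls.
Throughout, $X\sim\mu$ and $Y\sim\nu\in[\mu]_\CG$ are independent of $\xi$.

\emph{Step 1: the cube.}
Take $s\ge p$, $S=1$ and $\CG=\CG(n,1)$.
By \eqref{eq:noise}, Lemma~\ref{lem:smooth} and the triangle inequality,
\[
W_p(\mu,\nu)\le C(\E|\xi|^p)^{1/p}+C2^{-n/p}\le C/n,
\]
uniformly in $\mu$.
Since $\hm$ is 1-Lipschitz, this and \eqref{eq:dual} also prove the upper bound in Theorem~\ref{thm:bestof}(i).

\emph{Step 2: the orthant.}
Suppose that $\mu$ has a moment of order $1+1/\beta$, where $\beta>0$.
Take $s\ge\beta+1$ and an integer $J$ with $n^\beta\le2^J<2n^\beta$.
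Let $\CG$ consist of the sets $\CG(n,2^j)$, $0\le j\le J$, together with the calls $x_i^+$ and $(x_i-2^J)^+$, $1\le i\le d$.

Let $h$ be 1-Lipschitz with $h(0)=0$, and put $h_j(x):=h(x\wedge2^j)$.
Then $|h-h_J|\le\sum_i(x_i-2^J)^+$.
This bound has the same integral under $\mu$ and $\nu$, which is at most $C2^{-J/\beta}\le C/n$.
Write $h_J=\sum_{j=0}^JD_j$, with $D_0:=h_0$ and $D_j:=h_j-h_{j-1}$.
Each $D_j$ is 2-Lipschitz and bounded by $C2^j$, and $D_j(x)=D_j(\bar x)$ at the scale $S=2^j$.
As in Step~1, $|\int D_0\dd(\mu-\nu)|\le C/n$.

For $j\ge1$, the function $D_j$ vanishes on $[0,2^{j-1}]^d$.
So $D_j(\tilde x)=D_j(x)=0$ when $|x|_\infty\le2^{j-2}$ and $|\xi|\le c$.
Using \eqref{eq:noise}, Lemma~\ref{lem:smooth} and $\PP[|\xi|>c]\le Cn^{-s}$, we get
\[
\Big|\int D_j\dd(\mu-\nu)\Big|\le C2^j\Big(\frac{\PP[|X|_\infty>2^{j-2}]+\PP[|Y|_\infty>2^{j-2}]}n+n^{-s}+2^{-n}\Big).
\]
We have $\sum_j2^j\PP[|Y|_\infty>2^{j-2}]\le8\E|Y|_1=8\E|X|_1$, and the same bound holds for $X$.
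The sum over $j\le J$ is therefore at most $C/n$.
Kantorovich--Rubinstein duality gives $W_1(\mu,\nu)\le C/n$.

\emph{Step 3: the price of the best-of call.}
Take $S=1$ and $\CG=\CG(n,1)$, and let $\rho(x):=\min_{i\ne j}|x_i-x_j|$.
As $\mu$ has a bounded density, $\PP[\rho(X)\le t]\le Ct$ for $t\ge0$.
Since $|\xi|\le C/n$ with probability at least $1/2$, \eqref{eq:noise} and Lemma~\ref{lem:smooth} give
\[
\tfrac12\PP[\rho(Y)\le t]\le\PP\big[\rho(\tilde Y)\le t+\tfrac Cn\big]\le\PP\big[\rho(X)\le t+\tfrac Cn+C|\xi|\big]+2^{-n}\le C\big(t+\tfrac1n\big).
\]
The function $\hm$ is 1-Lipschitz on $\R^d$, and it coincides with one coordinate on the ball of radius $\rho(x)/2$ about $x$.
Hence \eqref{eq:noise} implies, for $Z\in\{X,Y\}$,
\[
|\E\hm(\tilde Z)-\E\hm(Z)|\le\frac C{n^2}+C\,\E\big[|\xi|\mathbf 1_{\{\rho(Z)\le C|\xi|\}}\big]\le\frac C{n^2}+C\,\E\Big[|\xi|^2+\frac{|\xi|}n\Big]\le\frac C{n^2}.
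\]
Finally, $|\E\hm(\tilde X)-\E\hm(\tilde Y)|\le C2^{-n}$ by Lemma~\ref{lem:smooth}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mmot}]
We show that the supremum over $F$ equals $\sum_i\overline W_1(\mu,[\mu]_{\CG_i})$; the claim then follows from Theorem~\ref{thm:radius}.
Glue a plan with marginals $\nu_i\in[\mu]_{\CG_i}$ to $W_1$-optimal couplings of $\nu_i$ and $\mu$, which is the reassembly of \cite{NX}.
The result is feasible for $\mathsf{OT}(F)$, and the cost changes by at most $\sum_iW_1(\mu,\nu_i)$.
Conversely, if $F$ is a sum of 1-Lipschitz functions $h_i$ of the separate components, the gap is $\sum_i\sup_{\nu\in[\mu]_{\CG_i}}\int h_i\dd(\mu-\nu)$.
Taking the supremum over the $h_i$ gives the reverse inequality.
\end{proof}

\subsection{Proofs of results in Section~\ref{ssec:dim}}\label{ssec:proof-dim}
The exponent $\sqrt d$ has the same source as the approximate degree of the OR function \cite{NS} and Razborov's bound for set disjointness \cite{Razborov}.
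As in those works, we symmetrize and then use an extremal property of polynomials in one variable.
Theorem~\ref{thm:leverage} is what makes this method applicable to portfolios with unrestricted positions.
Constants below depend only on $\epsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
\emph{Step 1: a family of product laws.}
Put $a:=(1-2\epsilon)/10$, and let $\lambda$ be the uniform law on $[0,a]$.
Let $\beta:=\delta_1-b\lambda$, where the affine function $b$ is chosen so that $\int\mathrm d\beta=\int x\dd\beta=0$.
The Fourier transforms satisfy $|\hat\beta(\xi)|\le C\min\{\xi^2,1\}$ and $1-|\hat\lambda(\xi)|\ge c\min\{\xi^2,1\}$.
We can thus fix $\tau>0$ such that
\[
\tau|b|\le1\text{ on }[0,a],\qquad2\tau\|\beta\|\le1,\qquad2\tau|\hat\beta|\le1-|\hat\lambda|\text{ on }\R .
\]
For complex $z$ with $|z|\le2$, let $\rho_z:=\lambda+z\tau\beta$.
This measure has total mass $1$ and mean $a/2$, and it satisfies $\|\rho_z\|\le2$ and $|\hat\rho_z|\le1$.
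For $z\in[0,1]$, it is a law on $[0,1]$.
For a continuous $F$, define the polynomial $u_F(z):=\int F\dd\rho_z^{\otimes d}$, which is constant if $F$ is affine.

Let $|\theta|=1$ and $|z|\le2$.
The function $V(\xi):=\int\cos(\xi\ell_\theta)\dd\rho_z^{\otimes d}$ is the even part of $\ee^{-i\xi\kappa}\prod_i\hat\rho_z(\xi w_i)$, where $\hat\rho_z(\xi)=\int\ee^{i\xi x}\rho_z(\mathrm dx)$.
Each factor has modulus at most one, and the first two derivatives of $\hat\rho_z$ are bounded by $2$.
Hence $|V|\le1$ and $|V''|\le(|\kappa|+2|w|_1)^2\le4R^2$.
Since $V(0)=1$ and $V'(0)=0$, we get $|1-V(\xi)|\le\min\{2,2R^2\xi^2\}$.
The identity $|t|=\frac2\pi\int_0^\infty(1-\cos\xi t)\xi^{-2}\dd\xi$ now gives $|u_{|\ell_\theta|}(z)|\le8R/\pi$.
As $g_\theta=(\ell_\theta+|\ell_\theta|)/2$, every portfolio $f$ of leverage at most $B$ satisfies
\begin{equation}\label{eq:analytic}
|u_f(z)-c_f|\le2RB\qquad\text{for all }|z|\le2,
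\end{equation}
where $c_f\in\R$ does not depend on $z$.

\emph{Step 2: the lower bound.}
Suppose that a portfolio of size $m$ is within $\epsilon$ of $\hm$.
By Theorem~\ref{thm:leverage}, some portfolio $f$ with leverage at most $B:=(2md/a)^C$ is within $\epsilon+a$ of $\hm$.
Let $P$ be the Taylor polynomial of $u_f$ at $0$ of degree $k:=\lceil\log_2(2RB/a)\rceil$.
By \eqref{eq:analytic} and Cauchy's estimates, $|P-u_f|\le2RB2^{-k}\le a$ on $[0,1]$.
On this interval we thus have $|P-u_{\hm}|\le\epsilon+2a$ and $|P|\le2$.

Let $z_0:=\log(1/a)/(\tau d)$, which lies in $[0,1]$ for large $d$.
Then $u_{\hm}(0)\le a$, whereas $u_{\hm}(z_0)\ge1-(1-\tau z_0)^d\ge1-a$.
Markov's inequality for polynomials gives $|P'|\le2k^2\max_{[0,1]}|P|\le4k^2$ on $[0,1]$. Therefore
\[
4a=1-2\epsilon-6a\le P(z_0)-P(0)\le4k^2z_0 .
\]
So $k\ge c\sqrt d$.
Since $k\le C\log(2md)$, we conclude that $\log m\ge c\sqrt d$ for large $d$.
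The statement about $\mu$ and $\nu$ follows from \eqref{eq:dual}, applied to the span of $\CG$ and the affine functions.

\emph{Step 3: the upper bound.}
Let $J:=\lceil6/\epsilon\rceil$.
Fix a smooth, compactly supported $\phi:\R\to[0,1]$ that equals $0$ on $[-1,0]$ and $1$ on $[1/J,1]$.
With $k:=\lceil\sqrt{dJ}\rceil$, put
\[
S_j(x):=\frac1d\sum_{i=1}^d\phi\Big(x_i-\frac jJ\Big),\qquad
Q(t):=1-\frac{T_k(1+2/d-2t)}{T_k(1+2/d)},\qquad
F:=\frac1J\sum_{j=0}^{J-1}Q(S_j).
\]
We have $T_k(1+2/d)\ge1+2k^2/d\ge J$.
Consequently $Q(0)=0$, $0\le Q\le1$ on $[0,1/d]$, and $|Q-1|\le1/J$ on $[1/d,1]$.
For $x\in[0,1]^d$, we have $S_j(x)=0$ if $j/J\ge\hm(x)$, and $S_j(x)\ge1/d$ if $(j+1)/J\le\hm(x)$.
At most one index $j$ satisfies neither condition.
Hence $\|F-\hm\|_\infty\le3/J\le\epsilon/2$.

For a function $G(x)=\int\ee^{i\ip\xi x}\,\varsigma(\mathrm d\xi)$ on $\R^d$, let $\|G\|_*:=\int(1+|\xi|_1)^2\,|\varsigma|(\mathrm d\xi)$.
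This norm is submultiplicative, and $\|S_j\|_*\le C$ independently of $d$.
The moduli of the coefficients of $T_k$ sum to at most $3^k$, so $\|F\|_*\le C^k$.
For $\xi\ne0$, put $\omega:=|\xi|_1$ and $w:=\xi/\omega$.
On $[0,1]^d$ we have $|\ip wx|\le1$, and Taylor's formula gives
\[
\ee^{i\ip\xi x}=\ee^{-i\omega}\big(1+i\omega(\ip wx+1)\big)-\omega^2\int_{-1}^1\ee^{i\omega\kappa}(\ip wx-\kappa)^+\dd\kappa .
\]
Integrate this against the Fourier measure of $F$ and take real parts.
Since $|(w,\kappa)|\le\sqrt2$, the function $F$ satisfies the hypothesis of Lemma~\ref{lem:sampling} with $B=2\sqrt2\,\|F\|_*\le\ee^{C\sqrt d}$.
That lemma provides a portfolio of size $\lceil64R^2B^2/\epsilon^2\rceil\le\ee^{C\sqrt d}$ within $\epsilon/2$ of $F$, and hence within $\epsilon$ of $\hm$.
\end{proof}

\end{document}
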